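# The exact minimax risk of plug-in segmentation, with an application to hyperspectral images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic minimax risk of image segmentation when the class proportions are piecewise constant and only the total size of their boundaries is bounded. For $N$ pixels in dimension $d\ge2$ and at most $B$ jumps, the minimax excess risk is equivalent to $\kappa B(\log(N/B))^{1/d}/(2dN)$, where $\kappa$ is an explicit functional of the class distributions. This holds for any number of classes under a margin condition, and a plug-in rule attains it without knowing $B$. The same formula gives the exact risk of label recovery and of denoising. For a heterogeneous image with two high dimensional Gaussian classes of unknown covariance and separation $\Delta$, this risk remains attainable with about $4\log N/(d\Delta^2)$ labelled spectra per class, and not with fewer.

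## 1. Introduction

A segmentation procedure assigns a class to every pixel of an image. We take as pixels the $N$ points of a cubic grid $\Lambda$ of dimension $d\ge2$, whose side is a power of two. Pixel $i$ carries an observation $X_i$, for instance a spectrum, and a hidden label $Y_i\in\{1,\dots,K\}$. The pairs $(X_i,Y_i)$ are independent, $Y_i$ has distribution $\pi_i$, and $X_i$ has law $P_k$ given $Y_i=k$. The unknown weights $\pi_i$ lie in the probability simplex $\Theta$. This is the model of Kolaczyk, Ju and Gopal [18] and of Girard [16].

Put $\nu=\sum_kP_k$ and $p_k=dP_k/d\nu$. For $a\in\Theta$, let $P_a=\sum_ka_kP_k$ and $g_a(x)=\arg\max_ka_kp_k(x)$. The best decision at pixel $i$ is $g_{\pi_i}(X_i)$, so the excess risk of a procedure $\hat g$ is
$$\mathcal S_\pi(\hat g)=\frac1N\sum_i\Big(\mathbb P(\hat g_i\ne Y_i)-\mathbb P(g_{\pi_i}(X_i)\ne Y_i)\Big).$$

A *jump* is a pair of nearest neighbours $i,j$ with $\pi_i\neq\pi_j$, and the perimeter $\operatorname{Per}(\pi)$ is the number of jumps. Our only spatial assumption is $\operatorname{Per}(\pi)\le B$, where $B=B_N$ satisfies, for some $c_0>0$,
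$$c_0N^{1-1/d}\le B\le N^{1-c_0}.\tag{1}$$
The number and the shapes of the regions are free. A fixed scene observed at increasing resolution corresponds to $B=\beta N^{1-1/d}$.

**The two steps.** A plug-in procedure first learns the laws $P_k$, then estimates the weights and outputs $g_{\hat\pi_i}(X_i)$. For two classes, with weights bounded away from $0$ and $1$ and box-counting boundaries, Girard [16] states an upper bound of order $(\log N/N)^{1/d}$. Learning sparse Gaussian classes in $\mathbb R^p$, with known diagonal covariance, from $n$ labelled spectra adds a term $\log p/\sqrt n$ to his bound. In the plane, that term is negligible only when $n\gg N\log^2p/\log N$. This leaves two questions. What is the smallest possible risk, and how many labels does it take to reach it?

**The risk obtained.** The excess risk of using the weights $b$ when the true weights are $a$ is
$$\rho(a,b)=\int\Big(\max_ka_kp_k(x)-a_{g_b(x)}\,p_{g_b(x)}(x)\Big)\,d\nu(x).\tag{2}$$
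With $\mathrm{KL}$ the Kullback–Leibler divergence, define
$$\kappa=\sup_{a\ne b}\frac{\rho(a,b)}{\mathrm{KL}(P_a\|P_b)^{1/d}},\qquad L=\log\frac NB,\qquad\psi_N=\frac{B\,L^{1/d}}{2dN}.\tag{3}$$
Theorem 1 shows that the minimax excess risk is $(\kappa+o(1))\psi_N$. Theorem 2 extends this formula to general noise models and losses. Theorem 3 shows that in the high dimensional Gaussian case a logarithmic number of labels suffices, and locates the exact threshold.

**Earlier work.** Minimax *rates* for boundary estimation are classical under smoothness assumptions [19, 21]; see [17] for a recent treatment of piecewise smooth boundaries. For signals with $B$ jumps and unbounded amplitude, Fan and Guan [15] show that the total squared error has order $B\log(N/B)$. For a partition into two classes, the upper bound of Yu, Madrid Padilla and Rinaldo [24] on a grid is of order $B\log N$ misclassified pixels, while their lower bound has no logarithm. We know of no earlier determination of the exact asymptotic risk over a class of images of bounded perimeter.

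Exact risks are known for sparse vectors without spatial structure [7, 13], and our lower bound adapts their sparse prior. The upper bound uses Haar thresholding [12], scan statistics [2], and adaptation by false discovery thresholding [1, 4]. The main difficulty is to show that no arrangement of regions, whatever their shapes, values and contacts, is harder than a scatter of small cubes. We do this by localizing the sharp Sobolev inequality to the windows where the scan is silent.

**Plan.** Section 2 gives the algorithm and the main results. Section 3 treats the learning step, Section 4 gives applications, and Section 5 concludes. All proofs are in Section 6.

## 2. Algorithm and main results

### 2.1 Assumptions

Let $\operatorname{gap}_a(x)$ be the difference between the two largest of the numbers $a_kp_k(x)$.

**Assumption 1.** The laws $P_1,\dots,P_K$ are linearly independent, and $\nu(\operatorname{gap}_a\le t)\le Ct$ for all $a\in\Theta$ and $t>0$.

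This is the usual margin condition [22], required for every weight. Gaussian classes with distinct means and a common covariance satisfy it (Lemma 2).

The algorithm works in a more general model, in which the $X_i$ are independent with laws $P_{\pi_i}$, $\pi_i\in\Theta$, and errors are measured by a loss $\rho$.

**Assumption 2.** The set $\Theta$ is a compact subset of a Euclidean space, and $a\mapsto P_a$ is continuous in total variation. There is a bounded statistic $T$ with $\mathbb E_aT=a$. The loss $\rho:\Theta^2\to[0,\infty)$ is continuous and $\rho(a,b)\le C|a-b|^2$.

Assumption 1 implies Assumption 2 for the loss (2), again by Lemma 2. We define $\kappa$ by (3) in both models. Pinsker's inequality and the boundedness of $T$ give
$$\mathrm{KL}(P_a\|P_b)\ge c_1|a-b|^2,\tag{4}$$
so $\kappa$ is finite.

### 2.2 Estimation of the weights

The tuning parameters are two constants $M_1,M_2\ge1$ and a finite set $\mathcal F$ of bounded functions. They are chosen in Section 6.3; the members of $\mathcal F$ play the role of truncated log-likelihood ratios.

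Put $\ell=(\log N)^{1/d}$. Let $R\in[M_1\ell,2M_1\ell)$ and $r\in(\ell/(2M_2),\ell/M_2]$ be powers of two. Dyadic cubes of side $R$ are *blocks*, and those of side $r$ are *cells*. A *window* is any cube made of $2^d$ adjacent blocks, so windows overlap. We write $\bar T_Q$ for the average of $T(X_i)$ over a dyadic cube $Q$, and $Q^+$ for the parent of $Q$.

1. **Background.** Let $D_Q=\bar T_Q-\bar T_{Q^+}$ and $\lambda_Q=C_0\sqrt{\log N/|Q|}$, where $C_0$ is a large constant depending only on $T$. Set
$$\tau_i^0=\bar T_\Lambda+\sum_{Q\ni i}D_Q\mathbf 1\{|D_Q|>2\lambda_Q\},$$
where the sum is over dyadic cubes $Q\neq\Lambda$ of side at least $R$.

2. **Scan.** With $\gamma_f(b)=\log\mathbb E_be^f$, compute for each window
$$G_W=\min_{b\in\Theta}\sum_{\text{cells }c\subset W}\ \max_{f\in\mathcal F}\sum_{j\in c}\big(f(X_j)-\gamma_f(b)\big).$$

3. **Threshold.** Let $\hat t$ be the smallest positive integer $t$ with $\#\{W:G_W\ge t\}\ge Ne^{-t}$, or $\infty$ if there is none. *Flag* the windows with $G_W\ge\hat t$.

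4. **Output.** If $i$ lies in a flagged window, or in a block touching the border of $\Lambda$, let $\tau_i$ be the average of $T$ over its cell. Otherwise let $\tau_i=\tau_i^0$. Let $\hat\pi_i$ be a point of $\Theta$ nearest to $\tau_i$.

To compute $\hat\pi_i$, we run these steps with $X_i$ replaced by a fixed point $x_0$. Thus $\hat\pi_i$ is independent of $(X_i,Y_i)$. The segmentation is $\hat g_i=g_{\hat\pi_i}(X_i)$.

The minimum in step 2 may be restricted to a net of mesh $1/\log N$ in total variation. This changes $G_W$ by a bounded amount, which the proof allows. For fixed tuning parameters, the segmentation therefore takes time polynomial in $N$.

### 2.3 The exact risk

**Theorem 1.** *Under Assumption 1, $0<\kappa<\infty$, and for every sequence $B$ satisfying (1),*
$$\inf_{\hat g}\ \sup_{\operatorname{Per}(\pi)\le B}\mathcal S_\pi(\hat g)=(\kappa+o(1))\,\psi_N .$$
*The infimum is over all procedures. The plug-in rule above, with tuning parameters varying slowly with $N$, attains this value for all such sequences simultaneously.*

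**Theorem 2.** *Suppose that Assumption 2 holds and that $\rho(a,b)>0$ for $a\ne b$. Under (1),*
$$\inf_{\hat\pi}\ \sup_{\operatorname{Per}(\pi)\le B}\frac1N\,\mathbb E\sum_i\rho(\pi_i,\hat\pi_i)=(\kappa+o(1))\,\psi_N,$$
*and the estimator above attains this value in the same sense.*

- The formula has a simple reading. A cube of side $w$ and value $a$, placed at random in a background $b$, stays hidden as long as $w^d\,\mathrm{KL}(P_a\|P_b)<L$. It uses $2dw^{d-1}$ jumps and causes a loss $w^d\rho(a,b)$. The loss per jump is thus at most $\kappa L^{1/d}/(2d)$.
- For $B=\beta N^{1-1/d}$ we have $\psi_N\sim\frac{\beta}{2d}\big(\frac{\log N}{dN}\big)^{1/d}$. The order appearing in [16], logarithm included, is therefore the exact order for images of bounded perimeter.
- The box-counting class of [16] is contained in a perimeter class. Our upper bound applies to it, but our lower bound concerns the larger class.
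- Pure pixels and more than two classes are allowed; both cases were left open in [16]. In return we use a margin condition, which [16] does not assume.

## 3. The learning step in high dimension

There are now two classes, $P_k=\mathcal N(\mu_k,\Sigma)$ on $\mathbb R^p$ for $k=0,1$, and $\pi_i=\mathbb P(Y_i=1)$. The means and the covariance are unknown. The learning set consists of $n$ spectra from each class, independent of the image. Put
$$\delta=\mu_1-\mu_0,\qquad\omega=\Sigma^{-1}\delta,\qquad\Delta^2=\langle\omega,\delta\rangle .$$
The constant in (3) depends on the classes only through $\Delta$, and we denote it by $\kappa(\Delta)$. Fix $\Gamma\ge1$, $\beta>0$ and a sufficiently small $v>0$.

**Assumption 3.** The separation $\Delta$ and the eigenvalues of $\Sigma$ lie in $[1/\Gamma,\Gamma]$, and $\omega$ has at most $s$ nonzero coordinates. The weights satisfy $\operatorname{Per}(\pi)\le B=\beta N^{1-1/d}$ and $N^{-1}\sum_i(\pi_i-\bar\pi)^2\ge v$, where $\bar\pi$ is their average.

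The last condition says that the image is not homogeneous. It lets us combine two known ideas. Unlabelled samples with different class proportions reveal the discriminant [14], and labels that only have to name the classes have an exponentially small probability of failing [10].

Cut the image into $M_0^d$ congruent *tiles*, where $M_0$ is a large fixed power of two. Call a pixel even or odd according to its first coordinate. Each tile $Q$ is segmented as follows, with arbitrary output if a formula is undefined.

1. **Direction.** Using only even pixels, choose two tiles $Q_1,Q_2\neq Q$ whose difference of mean spectra $\hat\delta$ has maximal sup norm. Let $\hat S$ be the empirical covariance of the even pixels outside $Q$. As in Cai and Liu [8], solve
$$\hat\omega\in\arg\min\{\|z\|_1:\|\hat Sz-\hat\delta\|_\infty\le\lambda\},\qquad\lambda=C\sqrt{\log(pN)/N}.$$

2. **Sign.** Change the sign of $\hat\omega$ if its inner product with the difference of the labelled means (class 1 minus class 0) is negative. This is the only use of the labels.

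3. **Calibration.** Let $U=\langle\hat\omega,X\rangle$. Write $[F]$ for the average of $F$ over the odd pixels of $Q_1$ minus its average over the odd pixels of $Q_2$. Put $\hat u=[U^2]/(2[U])$ and $m_3=[(U-\hat u)^3]/[U]$. Let $m_2$ be the average of $(U-\hat u)^2$ over the odd pixels of $Q_1$. Set
$$\hat\sigma^2=(m_3-m_2)/2,\qquad\hat\Delta=2\sqrt{m_2/\hat\sigma^2-1},$$
and clip $\hat\Delta$ to $[1/\Gamma,\Gamma]$.

4. **Segmentation.** Apply Section 2.2 on $Q$ to $V_i=(U_i-\hat u)/\hat\sigma$, with class laws $\mathcal N(\mp\hat\Delta/2,1)$.

**Theorem 3.** *Let $\mathcal R_N$ be the minimax excess risk under Assumption 3, for a fixed value of $\Delta$. Suppose that*
$$s\log(pN)=o\big(N^{1-1/d}(\log N)^{1/d}\big),\qquad\text{and put}\quad n^*=\frac{4\log N}{d\Delta^2}.$$
*Fix $\varepsilon_0\in(0,1)$.*

*(a) If $n\ge(1+\varepsilon_0)n^*$, then*
$$\big(1-C_dv^{1-1/d}/\beta-o(1)\big)\kappa(\Delta)\psi_N\le\mathcal R_N\le(1+o(1))\,\kappa(\Delta)\psi_N .$$
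*The upper bound is attained by the procedure above, which uses neither $s$ nor $\Delta$. The lower bound holds even if the class laws are known.*

*(b) If $n\le(1-\varepsilon_0)n^*$, then $\mathcal R_N\ge N^{\varepsilon_0/d-o(1)}\psi_N$.*

The threshold $n^*$ does not depend on $p$ or $s$. By comparison, sparse discriminant analysis from labelled data alone has minimax excess risk of order $s\log p/n$ [9], which reaches $\psi_N$ only for $n$ polynomial in $N$. See [3] for sparse semi-supervised classification without spatial structure.

## 4. Applications

**Recovery of a label image.** Suppose each pixel has a deterministic label, and that $P_1,\dots,P_K$ are any distinct laws. Let $T$ be a vector of indicators of sets that separate them, and identify label $k$ with $\mathbb E_kT$. Theorem 2 applies with $\rho(a,b)=\mathbf 1\{a\ne b\}$, and no margin condition is needed. The minimax proportion of misclassified pixels is
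$$\Big(\big(\min_{j\ne k}\mathrm{KL}(P_j\|P_k)\big)^{-1/d}+o(1)\Big)\psi_N.$$
For a planar binary image of contrast $H$ with $B=\beta\sqrt N$, in Gaussian noise of variance $\sigma^2$, this is equivalent to
$$\frac{\beta\sigma}{4H}\sqrt{\frac{\log N}{N}}.$$

**Denoising.** Take grey levels in $[0,H]$, Gaussian noise of variance $\sigma^2$, and squared error. Parametrizing by $\mathbb P(X>0)$ verifies Assumption 2. The minimax mean squared error is equivalent to $H^{2-2/d}(2\sigma^2)^{1/d}\psi_N$. Bounding the grey levels thus lowers the power of the logarithm in [15] from $1$ to $1/d$.

**Mixed pixels.** For two Gaussian classes, images made of pure pixels have constant $(2/\Delta^2)^{1/d}$. For fixed $b<1/2$ and $\Delta\to0$, we have $\rho(1,b)\to1$ and $\mathrm{KL}(P_1\|P_b)\sim(1-b)^2\Delta^2/2$. For weakly separated classes, allowing mixed pixels therefore multiplies the minimax risk by at least $4^{1/d}-o(1)$.

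## 5. Conclusion

Plug-in segmentation is asymptotically minimax over images of bounded perimeter. The risk is the product of an isoperimetric factor $\psi_N$ and a factor $\kappa$ that depends only on the class laws and on $d$. In the high dimensional Gaussian model, a heterogeneous image supplies its own discriminant, and labels are needed only to name the classes.

These results are asymptotic, and convergence may be slow because $(\log N)^{1/d}$ has to be large. We leave open the exact risk without a margin condition, and the label threshold for more than two classes.

## 6. Theoretical results and proofs

Up to Section 6.4, constants hidden in $\lesssim$ depend only on the model, $d$ and $c_0$. Constants in $O(\cdot)$ may also depend on the tuning parameters. For a cube $Q$, let $\operatorname{Per}_Q$ be the number of jumps inside $Q$, and $\bar\pi_Q$ the average of $\pi$ on $Q$. Let $m_Q$ be the number of pixels of $Q$ where $\pi$ differs from its most frequent value on $Q$.

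### 6.1 Two lemmas

**Lemma 1.** *Let $Q$ be a cube of side $w$.*

*(i) If $S\subset Q$ is a union of level sets of $\pi|_Q$ and $|S|\le|Q|/2$, then $|S|^{1-1/d}\lesssim\operatorname{Per}_Q$.*

*(ii) $m_Q^{1-1/d}\lesssim\operatorname{Per}_Q$, and hence $m_Q\lesssim w\operatorname{Per}_Q$.*

*(iii) Every finitely supported $F:\mathbb Z^d\to\mathbb R$ satisfies*
$$\|F\|_{d/(d-1)}\le\frac1{2d}\sum_{\text{edges }\{i,j\}}|F(i)-F(j)|.$$

*Proof.* A set $S\subset Q$ with $|S|\le|Q|/2$ is joined to $Q\setminus S$ by at least $c_d|S|^{1-1/d}$ edges [5]. This gives (i).

It also gives (ii) when the most frequent value occupies at least half of $Q$. Otherwise we apply it to every level set $S_j$, and obtain $\operatorname{Per}_Q\gtrsim\sum_j|S_j|^{1-1/d}\ge|Q|^{1-1/d}$.

Part (iii) is the classical Sobolev inequality. The value $|F(i)|$ is at most half the variation of $F$ along any coordinate line through $i$. The functional Loomis–Whitney inequality [20] then gives $\|F\|_{d/(d-1)}\le\prod_{k=1}^d(\frac12\|\partial_kF\|_1)^{1/d}$, and we bound the geometric mean by the arithmetic mean. ∎

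**Lemma 2.** *Assumption 1 implies Assumption 2 and $\kappa>0$. Gaussian classes with distinct means and a common nonsingular covariance satisfy Assumption 1. For two classes, the constants are uniform over $\Delta$ in compact subsets of $(0,\infty)$.*

*Proof.* The Gram matrix $\mathsf G=(\int p_jp_k\,d\nu)_{j,k}$ is invertible, and $T=\mathsf G^{-1}(p_k)_k$ is bounded with $\mathbb E_aT=a$.

If $g_a(x)\ne g_b(x)$, then both $\operatorname{gap}_a(x)$ and the integrand of (2) are at most $2|a-b|$. Hence $\rho(a,b)\lesssim|a-b|^2$. Ties have $\nu$-measure zero for every weight, so $\rho$ is continuous by dominated convergence. It equals $1$ at a pair of distinct vertices. Moving $b$ slightly into the interior keeps $\rho$ positive and makes the divergence finite, so $\kappa>0$.

In the Gaussian case, linear independence is standard. Whiten the data and project them on the affine span of the means. Then $\max_ka_kp_k(x)\ge ce^{-C|x|}$ uniformly in $a$, and each $\log(p_k/p_{k'})$ is a nonconstant affine function.

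Consider the shell $j\le|x|<j+1$. Either $te^{Cj}$ exceeds a fixed positive constant, or $\operatorname{gap}_a(x)\le t$ places $x$ within $C'te^{Cj}$ of one of the hyperplanes $a_kp_k=a_{k'}p_{k'}$. In both cases, the part of the shell where $\operatorname{gap}_a\le t$ has mass $\lesssim te^{Cj}(j+1)^Ke^{-j^2/4}$. Summing over $j$ proves the margin condition, with the stated uniformity. ∎

### 6.2 The lower bound in Theorems 1 and 2

In both problems the total risk has the form $\sum_i\mathbb E\,l(\pi_i,X_i,\hat u_i)$, with $l$ bounded and nonnegative. For segmentation,
$$l(a,x,u)=\frac{\max_ka_kp_k(x)-a_up_u(x)}{\sum_ka_kp_k(x)},$$
and for estimation $l(a,x,u)=\rho(a,u)$.

Fix $a\ne b$ with $D=\mathrm{KL}(P_a\|P_b)<\infty$, so that $P_a\ll P_b$. For $P_b$-almost every $x$, the function $l(b,x,\cdot)$ has a unique zero, namely $g_b(x)$ or $b$. By compactness of the set of actions and monotone convergence,
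$$\mathbb E_a\min_u\{l(a,X,u)+H\,l(b,X,u)\}\longrightarrow\rho(a,b)\qquad(H\to\infty).\tag{5}$$

Fix $\varepsilon\in(0,1)$ and let $w=\lfloor((1-\varepsilon)L/D)^{1/d}\rfloor$. Place $M=\lfloor N^{1/d}/w\rfloor^d$ disjoint cubes of side $w$ in $\Lambda$. Give each of them the value $a$ independently with probability
$$q=\frac{(1-\varepsilon)B}{2dw^{d-1}M}\lesssim we^{-L},$$
and give every other pixel the value $b$. By Chernoff's bound, the number of cubes with value $a$ exceeds $B/(2dw^{d-1})$ with probability $o(1/N)$. The minimax total risk is therefore at least the Bayes risk minus $o(1)$.

Fix a pixel $i$ in one of the cubes. The data outside this cube are independent of its value and of its data, and we condition on them. Let $\mathcal A$ be the event that the log-likelihood ratio of $a$ against $b$ on the cube is at most $(1-\varepsilon/2)L$. By the law of large numbers, $\mathbb P_a(\mathcal A)\to1$. Changing measure on $\mathcal A$, the Bayes risk at $i$ is at least
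$$q\,\mathbb E_a\Big[\mathbf 1_{\mathcal A}\min_u\{l(a,X_i,u)+H\,l(b,X_i,u)\}\Big],\qquad H=\frac{1-q}{q}e^{-(1-\varepsilon/2)L}\to\infty .$$
The minimum is bounded uniformly in $H$, so by (5) this is $q(\rho(a,b)-o(1))$. Summing over the $Mw^d$ pixels gives a total risk of at least
$$(1-\varepsilon)\frac{Bw}{2d}\big(\rho(a,b)-o(1)\big).$$
Letting $\varepsilon\to0$ and optimizing over $(a,b)$ gives $(\kappa-o(1))N\psi_N$. ∎

### 6.3 A general upper bound

The following result allows a small error in the laws, as needed for the learning step.

**Proposition 1.** *Suppose that Assumption 2 holds, and fix $\varepsilon,c_0>0$. There are tuning parameters and a constant $C_\varepsilon$ such that the following holds for all large $N$. Let $B$ satisfy (1) and let $\operatorname{Per}(\pi)\le B$. Let the $X_i$ be independent with laws $P'_{\pi_i}$, where $\sup_a\|P'_a-P_a\|_{TV}\le\alpha\le1/\log N$. Then*
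$$\mathbb E\sum_i\rho(\pi_i,\hat\pi_i)\le(\kappa+\varepsilon)\frac{L^{1/d}}{2d}\operatorname{Per}(\pi)+C_\varepsilon(B+N\alpha^2).$$

*Proof.* Assume $\varepsilon\le1$ and write $\operatorname{Per}=\operatorname{Per}(\pi)$. Note that $c_0\ell^d\le L\le\ell^d$, and that
$$|\hat\pi_i-a|\le2|\tau_i-a|\qquad\text{for every }a\in\Theta.\tag{6}$$
We use two small constants $\eta,\zeta$ and a large constant $A$. The order of choice is
$$\eta,\quad\zeta,\quad M_1,\quad A,\quad\mathcal F,\quad M_2 .$$

We first explain how $\mathcal F$ is obtained from $A$. By (3) and (4), the continuous function
$$J(a,b)=\max\big\{(\rho(a,b)/(\kappa+\varepsilon))^d,\ c_1|a-b|^2\big\}$$
is at most $\mathrm{KL}(P_a\|P_b)$. By the Donsker–Varadhan formula (see [6]), this divergence is the supremum of $\mathbb E_af-\gamma_f(b)$ over bounded $f$. Each of these functions of $(a,b)$ is continuous. Compactness therefore gives a finite $\mathcal F$ with
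$$\max_{f\in\mathcal F}\{\mathbb E_af-\gamma_f(b)\}\ge J(a,b)-1/A\qquad\text{for all }a,b\in\Theta.\tag{7}$$

Below, $G_W$ denotes the statistic computed from the unmodified data. In the run for any pixel, every scan statistic is within a constant $h$ of $G_W$.

**Step 1: the background estimate.** Let $t_i=\mathbb ET(X_i)$. This is a function of $\pi_i$, and $|t_i-\pi_i|\lesssim\alpha$. By Hoeffding's inequality, there is an event $\mathcal E$ of probability at least $1-1/N$ on which $|\bar T_Q-\bar t_Q|\le\lambda_Q/4$ for all dyadic cubes. After one observation is replaced, the same holds with $\lambda_Q/2$. The complement of $\mathcal E$ contributes $O(1)$ to the total risk.

Put $d_Q=\bar t_Q-\bar t_{Q^+}$. On $\mathcal E$ we have $|D_Q-d_Q|\le\lambda_Q$ in every run, so the thresholded $D_Q$ is within $3\min(|d_Q|,\lambda_Q)$ of $d_Q$. If $Q(i)$ is the block of $i$, it follows that
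$$|\tau_i^0-\bar\pi_{Q(i)}|\le\xi_i:=C\alpha+\lambda_\Lambda+3\sum_{Q\ni i}\min(|d_Q|,\lambda_Q).$$

If $Q$ has side $w$, then $|d_Q|\lesssim m_{Q^+}/w^d$. Lemma 1(ii) gives
$$|Q|\min(|d_Q|,\lambda_Q)^2\le w^d|d_Q|^{1-1/d}\lambda_Q^{1+1/d}\lesssim\ell\,(\ell/w)^{(d-1)/2}\operatorname{Per}_{Q^+}.$$
We sum over the cubes of side $w$, then apply Minkowski's inequality over dyadic $w\ge R$:
$$\sum_i\xi_i^2\lesssim M_1^{-(d-1)/2}\ell\operatorname{Per}+\log N+N\alpha^2.\tag{8}$$

**Step 2: false flags.** Call $W$ *constant* if $\pi$ is constant on it. At most $2^dB$ windows are not constant. For a constant window, take $b$ equal to its value in the definition of $G_W$. This gives
$$\mathbb Ee^{G_W}\le|\mathcal F|^{(2R/r)^d}(1+O(\alpha))^{|W|}=O(1),$$
so that $\mathbb P(G_W\ge t)=O(e^{-t})$.

Let $t_0=L-(d+1)\log2$. Suppose some run has $\hat t=t\le t_0$. Since $Ne^{-t}\ge2^{d+1}B$, at least $Ne^{-t}/2$ constant windows satisfy $G_W\ge t-h$. The number of such windows has mean $O(Ne^{-t}/R^d)=o(Ne^{-t})$. Its variance is at most $3^d$ times its mean, because disjoint windows are independent. By Chebyshev's inequality, the event has probability $O(e^t/N)$.

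Summing over $t\le t_0$ gives $O(1/B)$, which is $O(B/N)$ by (1). Consequently, in any given run, a given constant window is flagged with probability
$$O(B/N)+\mathbb P(G_W\ge t_0-h)=O(B/N).\tag{9}$$

**Step 3: pixels that use a cell average.** If $i$ uses the average over its cell $c$, then (6) gives
$$\rho(\pi_i,\hat\pi_i)\lesssim|\pi_i-\bar\pi_c|^2+\alpha^2+|\tau_i-\bar t_c|^2 .$$
Summed over all pixels, the first term is $\lesssim\sum_cm_c\lesssim r\operatorname{Per}$.

The mean squared deviation of a cell average from $\bar t_c$ is $O(\ell^{-d})$. There are $O(B\ell^d)$ pixels in border blocks or in nonconstant windows, so their last terms contribute $O(B)$. By (9), any other pixel uses a cell average with probability $O(B/N)$. The total cost of this step is at most
$$C\ell\operatorname{Per}/M_2+O(B+N\alpha^2).\tag{10}$$

**Step 4: loud and rough windows.** Define $\bar G_W$ like $G_W$, with each $f(X_j)$ replaced by its expectation. Call $W$

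- *loud* if $\bar G_W>(1+2\varepsilon)L$;
- *rough* if $\operatorname{Per}_W>A\ell^{d-1}$;
- *quiet* if it is neither.

By Jensen's inequality, a constant window has $\bar G_W=O(1)$. So there are at most $2^dB$ loud windows.

Let $t_1=\lceil(1+\varepsilon)L\rceil$ and $\mathcal W=\{W:G_W\ge t_1+h\}$. The difference $G_W-\bar G_W$ is controlled by a bounded number of centred sums, each of at most $\log N$ bounded terms. By Hoeffding's inequality, a loud window falls outside $\mathcal W$ with probability $O(N^{-c})$, where $c>0$ depends on the tuning parameters.

If $|\mathcal W|\ge Ne^{-t_1}$, every run has $\hat t\le t_1$ and flags all of $\mathcal W$. Otherwise $\mathcal W$ covers only $O(Be^{-\varepsilon L}\ell^d)$ pixels. Hence the expected number of pixels that lie in a loud window and use the background estimate is $O(B)$.

There are at most $2^d\operatorname{Per}/(A\ell^{d-1})$ rough windows, each of volume $\lesssim M_1^d\ell^d$. Since the loss is bounded, pixels that use the background estimate in a loud or rough window cost at most
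$$CM_1^d\ell\operatorname{Per}/A+O(B).\tag{11}$$

**Step 5: the structure of a quiet window.** Let $W$ be quiet, and let $b_W$ attain the minimum in $\bar G_W$. In each cell apply (7), with $b=b_W$ and with $a$ the most frequent value of the cell. This gives
$$\sum_{i\in W}J(\pi_i,b_W)\le\bar G_W+|W|\big(A^{-1}+O(\alpha)\big)+C_{\mathcal F}\sum_{c\subset W}m_c,$$
where $C_{\mathcal F}$ does not depend on $M_2$. Moreover $\sum_cm_c\lesssim r\operatorname{Per}_W\le A\ell^d/M_2$. Taking $A$, then $M_2$, then $N$ large enough, we obtain
$$\sum_{i\in W}J(\pi_i,b_W)\le(1+3\varepsilon)L,\qquad\text{and so}\qquad\sum_{i\in W}|\pi_i-b_W|^2\lesssim\ell^d.\tag{12}$$

In particular, $|\bar\pi_Q-b_W|^2\lesssim M_1^{-d}$ for each block $Q\subset W$. The set
$$S_W=\{i\in W:|\pi_i-b_W|>\eta\}$$
has size $\lesssim\ell^d/\eta^2$. For $M_1$ large, we thus have $|\bar\pi_Q-b_W|\le\eta$ and $|S_W|\le|W|/2$. Lemma 1(i) yields
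$$|S_W|=|S_W|^{1/d}|S_W|^{1-1/d}\lesssim\eta^{-2/d}\ell\operatorname{Per}_W.\tag{13}$$

We also claim that, for each block $Q\subset W$,
$$\sum_{i\in Q\setminus S_W}|\pi_i-\bar\pi_Q|^2\lesssim\big(\eta^{2-2/d}+M_1^{1-d}\big)\ell\operatorname{Per}_Q.\tag{14}$$
Put $V=\sum_{i\in Q}|\pi_i-\bar\pi_Q|^2$, so that $V\lesssim\ell^d$ by (12). Outside $S_W$ we have $|\pi_i-\bar\pi_Q|\le2\eta$. By Hölder's inequality, the pixels that do not carry the most frequent value contribute at most
$$(2\eta)^{2-2/d}m_Q^{1-1/d}V^{1/d}\lesssim\eta^{2-2/d}\ell\operatorname{Per}_Q.$$
Let $x$ be the contribution to $V$ of the pixels that do carry it. The deviations from $\bar\pi_Q$ sum to zero, so the Cauchy–Schwarz inequality gives $(|Q|-m_Q)x\le m_Q(V-x)$. Hence
$$x\le V\,m_Q/|Q|\le V(m_Q/|Q|)^{1-1/d}\lesssim M_1^{1-d}\ell\operatorname{Per}_Q,$$
which proves (14).

**Step 6: the leading term.** The remaining pixels use the background estimate, lie outside the border blocks, and belong only to quiet windows.

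By uniform continuity, $\rho(a,b')\le\rho(a,b)+\zeta+C_\zeta|b-b'|^2$. We combine this with (6), Step 1 and Step 5, enlarging $C_\zeta\ge1$ if necessary. On $\mathcal E$, for a remaining pixel $i$ and any window $W\ni i$,
$$\rho(\pi_i,\hat\pi_i)\le\begin{cases}\rho(\pi_i,b_W)+\zeta+C_\zeta(\xi_i^2+M_1^{-d}),&i\in S_W,\\[2pt] C\big(|\pi_i-\bar\pi_{Q(i)}|^2+\xi_i^2\big),&i\notin S_W.\end{cases}\tag{15}$$

We average these bounds with a partition of unity. If $z$ is the centre of $W$, let
$$\varphi_W(i)=\prod_{k=1}^d\big(1-|i_k-z_k|/R\big)_+ .$$
This function vanishes outside $W$ and changes by at most $1/R$ along an edge. Moreover $\sum_W\varphi_W\le1$, with equality outside the border blocks.

Choose once and for all an endpoint $e^-$ of each jump $e$, and put
$$B_W=\sum_{\text{jumps }e\subset W}\varphi_W(e^-),\qquad\text{so that}\qquad\sum_WB_W\le\operatorname{Per}.$$
Every edge from $S_W$ to $W\setminus S_W$ is a jump, and along such an edge $\varphi_W\mathbf 1_{S_W}$ changes by at most $\varphi_W(e^-)+1/R$. Along any other edge meeting $S_W$, it changes by at most $1/R$. Lemma 1(iii) therefore gives
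$$\|\varphi_W\mathbf 1_{S_W}\|_{d/(d-1)}\le\frac{B_W}{2d}+\frac{|S_W|}{R}.$$
Since $\rho\le(\kappa+\varepsilon)J^{1/d}$, Hölder's inequality and (12) give, for every quiet window,
$$\sum_{i\in S_W}\varphi_W(i)\rho(\pi_i,b_W)\le(\kappa+\varepsilon)\big((1+3\varepsilon)L\big)^{1/d}\Big(\frac{B_W}{2d}+\frac{|S_W|}R\Big).\tag{16}$$

Multiply (15) by $\varphi_W(i)$ and sum over quiet windows and remaining pixels. Use (8), (13), (14), (16) and $\sum_W\operatorname{Per}_W\le2^d\operatorname{Per}$, then add (10) and (11). The total risk is at most
$$(\kappa+\varepsilon)(1+3\varepsilon)^{1/d}\frac{L^{1/d}}{2d}\operatorname{Per}+C\theta\,\ell\operatorname{Per}+O(B+N\alpha^2),$$
where $C$ does not depend on the tuning parameters and
$$\theta=\eta^{2-2/d}+\eta^{-2/d}\Big(\zeta+\frac{C_\zeta}{M_1^{d}}+\frac1{M_1}\Big)+\frac{C_\zeta}{M_1^{(d-1)/2}}+\frac{M_1^d}A+\frac1{M_2}.$$
The stated order of choice makes $\theta$ as small as we wish. Since $\ell\lesssim L^{1/d}$, renaming $\varepsilon$ completes the proof. ∎

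### 6.4 Proof of Theorems 1 and 2

The lower bounds were proved in Section 6.2. For the upper bounds, apply Proposition 1 with $\alpha=0$. Let its parameters $\varepsilon$ and $c_0$ tend to zero so slowly that it still applies and $C_\varepsilon\le\log\log N$. The remainder is then $o(BL^{1/d})$ for every sequence satisfying (1), which proves Theorem 2.

In the segmentation model, Lemma 2 allows the same argument. Since $\hat\pi_i$ is independent of $(X_i,Y_i)$, we have $N\mathcal S_\pi(\hat g)=\sum_i\mathbb E\rho(\pi_i,\hat\pi_i)$, and Theorem 1 follows. ∎

### 6.5 Proof of Theorem 3

Constants may now depend on $\Gamma,\beta,v$ and $d$. Put $\alpha=\sqrt{s\log(pN)/N}$, so that $\alpha^2=o(\psi_N)$, and let $\Phi$ be the standard normal distribution function. For the upper bound, fix a tile $Q$.

**Choice of the two tiles.** By Lemma 1(ii), the average variance of $\pi$ within tiles is at most $C_d\beta/M_0$. Choose $M_0$ so that this bound and $M_0^{-d}$ are both at most $v/4$. The variance between tiles is then at least $3v/4$. It is also at most $M_0^{-d}$ plus the squared range of the mean weights of the tiles other than $Q$. So two of those tiles have mean weights differing by at least $\sqrt{v/2}$. In each tile, the even and odd mean weights differ by $O(B/N)$.

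With probability $1-O(1/N)$, for every pair of tiles, the difference of the even mean spectra is within $\lambda/2$ of $w\delta$ in sup norm. Here $w$ is the difference of the even mean weights. Since
$$\|\delta\|_\infty\ge\Delta^2/\|\omega\|_1\gtrsim s^{-1/2}\gg\lambda,$$
the selected pair has $|w|\ge\sqrt v/2$ for large $N$.

**Direction.** Let $w_0$ be the mean weight of the $N_0\asymp N$ even pixels outside $Q$, and put
$$S=\Sigma+w_0(1-w_0)\delta\delta^\top,\qquad\omega^*=\frac{w\,\omega}{1+w_0(1-w_0)\Delta^2}.$$
Then $S\omega^*=w\delta$ and $\|\omega^*\|_2\asymp1$. Bernstein's inequality for products of sub-Gaussian variables gives $\|(\hat S-S)\omega\|_\infty\le\lambda/2$ with probability $1-O(1/N)$. Thus $\omega^*$ is feasible, and $z=\hat\omega-\omega^*$ satisfies
$$\|z\|_1\le2\sqrt s\|z\|_2,\qquad z^\top\hat Sz\le2\lambda\|z\|_1\le4\lambda\sqrt s\|z\|_2 .$$

We use Theorem 1 of [23]. If $Z$ has $m$ independent $\mathcal N(0,\Sigma)$ rows, then with probability at least $1-Ce^{-cm}$, for all $z$,
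$$m^{-1/2}\|Zz\|_2\ge\tfrac14\|\Sigma^{1/2}z\|_2-9\big(\max_j\Sigma_{jj}\big)^{1/2}\sqrt{\log p/m}\,\|z\|_1 .$$
Condition on the hidden labels, and project the columns of the data matrix orthogonally to the constant vector and the label vector. This shows that $N_0\hat S\succeq Z^\top Z$ for such a matrix $Z$ with $m\ge N_0-2$. Hence $z^\top\hat Sz\gtrsim\|z\|_2^2$, and $\|z\|_2\lesssim\alpha$.

The separation $\Delta'$ of the two laws of $U$ is $\Delta$ times the absolute cosine of the angle between $\Sigma^{1/2}\hat\omega$ and $\Sigma^{1/2}\omega$. Therefore
$$0\le\Delta-\Delta'\lesssim\alpha^2.\tag{17}$$

**Sign and calibration.** Given $\hat\omega$, the sign is wrong with probability
$$\Phi\big(-\Delta'\sqrt{n/2}\big)\le e^{-n\Delta'^2/4}.$$
In case (a) this is $O(N^{-1/d})$.

When the sign is right, $U$ has class laws $\mathcal N(u\mp D,\sigma^2)$, with $D=\Delta'\sigma/2$ and $\sigma\asymp1$. Under the weight $a$, the first three moments of $U-u$ are
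$$(2a-1)D,\qquad D^2+\sigma^2,\qquad(2a-1)D(D^2+3\sigma^2).$$
The population versions of the calibration formulas therefore return exactly $u$, $\sigma$ and $\Delta'$.

These formulas are translation equivariant and smooth in the moments, with denominators bounded away from zero. The odd pixels are independent of $\hat\omega$ and of the selected pair. By truncation and Bernstein's inequality, their empirical moments are accurate to $O(\sqrt{\log N/N})$ with probability $1-O(1/N)$. So $\hat u$, $\hat\sigma$ and $\hat\Delta$ have errors $O(\alpha)$. The class laws of $V$ are then within $O(\alpha)$ of $\mathcal N(\mp\hat\Delta/2,1)$ in total variation.

All these events are independent of the pixels of $Q$. We condition on the data used so far.

**Risk on the tile.** Write $\rho_\Delta$ for the loss (2) at separation $\Delta$. It is jointly continuous in $(\Delta,a,b)$.

The rule used with estimated weight $b$ is a threshold on $V$. It is the Bayes rule, for the true laws of $V$, at a weight $b'$ with
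$$\operatorname{logit}b'=(1+O(\alpha))\operatorname{logit}b+O(\alpha).$$
Hence $|b'-b|\lesssim\alpha$. The Bayes risk is Lipschitz in the separation. By (17), the excess risk of this rule at the true weight $a$ is thus $\rho_{\Delta'}(a,b')+O(\alpha^2)$.

Fix $\varepsilon\in(0,1)$. Uniform continuity gives $\rho_{\Delta'}(a,b')\le\rho_{\hat\Delta}(a,b)+\varepsilon$ for large $N$. Lemma 2 gives $\rho_{\Delta'}(a,b')\le C|a-b|^2+O(\alpha^2)$. The excess risk is therefore at most $\rho^+_{\hat\Delta}(a,b)+O(\alpha^2)$, where
$$\rho_\Delta^+(a,b)=\rho_\Delta(a,b)+\min(C|a-b|^2,\varepsilon).$$
This loss satisfies Assumption 2. By (4), its constant $\kappa^+(\Delta)$ is at most $\kappa(\Delta)+C\varepsilon^{1-1/d}$.

The ratios defining $\kappa$ and $\kappa^+$ are jointly continuous in $(\Delta,a,b)$ off the diagonal $a=b$, and are $O(|a-b|^{2-2/d})$ near it. So both constants are continuous in $\Delta$. The compactness argument for (7) then yields a single family $\mathcal F$ for all $\Delta\in[1/\Gamma,\Gamma]$. The other constants in the proof of Proposition 1 are uniform by Lemma 2 and joint continuity.

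We can therefore apply Proposition 1 on $Q$ with the loss $\rho^+_{\hat\Delta}$. Summing over the tiles, and adding the cost of the exceptional events, gives
$$N\mathcal S_\pi(\hat g)\le\big(\kappa(\Delta)+C\varepsilon^{1-1/d}+o(1)\big)N\psi_N+O(B+N\alpha^2).$$
Letting $\varepsilon\to0$ slowly proves the upper bound in (a).

**Lower bound in (a).** When the laws are known, $\langle\omega,X\rangle$ is sufficient, so Section 6.2 applies uniformly in $p$. Reserve a corner cube of volume $(16v+o(1))N$, and give it a weight at distance at least $1/2$ from the background $b$. This uses at most $C_d(vN)^{1-1/d}$ jumps. Place the random cubes outside it, using the remaining budget. They occupy $o(N)$ pixels, so the spatial variance is at least $v$, and the bound follows.

**Proof of (b).** Compare any admissible $(\mu_0,\mu_1,\Sigma,\pi)$ with $(\mu_1,\mu_0,\Sigma,1-\pi)$. The image has the same law in both models, and the error probabilities of any rule based on the image sum to one. Both Bayes risks are at most $\Phi(-\Delta/2)$. For each fixed learning set, the two excess risks are therefore nonnegative and sum to at least $1-2\Phi(-\Delta/2)>0$.

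The two laws of the learning set are Gaussian with Mahalanobis distance $\Delta\sqrt{2n}$. The minimum of their densities thus has integral $2\Phi(-\Delta\sqrt{n/2})$. It follows that
$$\mathcal R_N\ge\big(1-2\Phi(-\Delta/2)\big)\,\Phi\big(-\Delta\sqrt{n/2}\big)\ge N^{-(1-\varepsilon_0)/d-o(1)} .$$
Since $\psi_N=N^{-1/d+o(1)}$, this proves (b). ∎
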